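\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}

\begin{document}
\frenchspacing

\title[A short proof of asymptotic optimality]
{A short proof of asymptotic optimality of a feedback control
for non-resonant linear oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ovseevich and Fedorov designed a three-stage feedback that stops a system of
linear oscillators by one bounded force. For non-resonant frequencies, they
showed that the stopping time is asymptotic to the minimum time as the initial
energy grows. We give a short, self-contained proof for the same feedback.
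The normal to the limit reachable set only has to be continuous, and this
follows from a comparison of signs. No second derivatives, adjoint equation or
observability estimate are needed. The terminal stage, including the bound on
the control, follows from one matrix identity and its trace.
\end{abstract}

\maketitle

\section{Introduction}

Dry friction damps a single oscillator of large energy almost as fast as the
time-optimal control does. Ovseevich and Fedorov \cite{OF} found an analogue of
dry friction for any number of oscillators and completed it to a feedback that
reaches the equilibrium in finite time. Their main theorem
\cite[Theorem~7]{OF} states that, for non-resonant frequencies, this time is
asymptotic to the minimum one as the initial energy tends to infinity. The
detailed proof, the only one we know of, is in \cite{FO}, with one of its steps
treated separately in \cite{FO2}. Here we prove the theorem by simpler means,
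for the same feedback and under the same hypothesis.

\section{The problem statement}

Consider $N$ oscillators with frequencies $\omega_k>0$:
\[
  \ddot q_k+\omega_k^2q_k=u,\qquad k=1,\dots,N,\qquad |u|\le1 .
\]
As in \cite{OF,FO}, we assume \emph{non-resonance}: the $\omega_k$ are linearly
independent over $\mathbb Q$. In the variables $x_k=\dot q_k+i\omega_kq_k$ the
system reads
\begin{equation}\label{system}
  \dot x=Ax+Bu,\qquad A=\diag(i\omega_1,\dots,i\omega_N),\qquad
  B=(1,\dots,1)^*.
\end{equation}
We regard $\mathbb C^N$ as a real space with the scalar product
$(p,x)=\operatorname{Re}\sum\bar p_kx_k$, so the energy is $|x|^2/2$.
A trajectory is \emph{admissible} if it solves \eqref{system} with a measurable
control $|u|\le1$. Let $\tau(x)$ be the minimum time in which such a trajectory
leads from $x$ to $0$, and let $T(x)$ be the time taken by the feedback of
\cite{OF}, which is defined in full below. We have to prove that
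$\tau(x)/T(x)\to1$, and that both times are asymptotic to an explicit norm
$\rho(x)$.

Besides calculus and linear algebra, we use two classical facts. Let
$\mathbb T=\{\zeta\in\mathbb C^N:|\zeta_1|=\dots=|\zeta_N|=1\}$, and let
$d\zeta$ be its invariant probability measure.
\begin{itemize}
\item \emph{The Kronecker--Weyl theorem.} Put
$b(t)=e^{-At}B=(e^{-i\omega_kt})_k\in\mathbb T$. For non-resonant frequencies
and continuous $f$, we have
$\frac1L\int_0^Lf(b(t))\,dt\to\int_{\mathbb T}f\,d\zeta$ as $L\to\infty$.
\item \emph{Filippov's existence theorem} \cite[\S7]{Fil}. Let the right-hand
side of a differential inclusion on an open set be upper semicontinuous, with
nonempty compact convex values. Then a solution issues from each point, and any
solution can be continued as long as it stays in a compact subset.
\end{itemize}

\section{The method of proof}

The feedback has three stages. The first is the steepest descent of the norm
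$\rho$, whose unit ball $\Omega$ is the limit shape of the reachable sets
\cite{GO}. Like dry friction, this control may stall, so the second stage
applies it with a smaller amplitude. The third stage is a local feedback built
by Korobov's controllability function method \cite{KS,CKS,AAO}.

From Ovseevich and Fedorov we keep the design and the idea of averaging
$\dot\rho$ along the free motion over successive time intervals
\cite[\S5]{FO}. The proof differs from theirs in three places.

\begin{enumerate}
\item Smoothness of $\partial\Omega$ is due to Ovseevich \cite{Ov}. In
\cite[\S2.3, Appendix~IV]{FO} it is studied through the Hessian of the support
function, which is an integral over a hypersurface in the torus. We need only
$\rho\in C^1$, and obtain it by comparing the signs of two linear forms
(Lemma~\ref{smooth}).

\item To exclude stalling, the papers \cite{OF,FO,FO2} bound the Hessian of
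$\rho$, derive a perturbed adjoint equation for $\nabla\rho(x(t))$, and prove
an $L^1$ estimate for perturbed observable systems. We omit this whole chain.
We carry out the averaging on intervals of one fixed length, and it then
excludes stalling by itself (Theorem~\ref{speed} and Lemma~\ref{near}).

\item The terminal stage in \cite{OF,FO} rests on a common Lyapunov function
for two matrices and on the value of an entry of the inverse of a Hilbert-type
matrix. We use the weighted Gramian familiar in Korobov's method (see \cite{KS}
and \cite[\S2]{KR}). Its Lyapunov identity gives the time of motion, and the
trace of the same identity gives the required entry (Theorem~\ref{local}).
Traces of Lyapunov equations are used in a similar way in low-gain design
\cite{ZLD}.
\end{enumerate}

No result of these papers is assumed. Our estimates hold for every motion under
the feedback, so uniqueness of motion \cite[\S4]{FO} is neither needed nor
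reproved. The same goes for the results of \cite{OF} on singular motions and on
integrality of the Lyapunov matrix.

\section{Control in the high energy zone}

Define a pair of dual norms by
\begin{equation}\label{norms}
  H(p)=\int_{\mathbb T}|(p,\zeta)|\,d\zeta,\qquad
  \rho(x)=\max_{H(p)\le1}(p,x).
\end{equation}
Here $H$ is a norm because $\mathbb T$ spans $\mathbb C^N$ over $\mathbb R$. It
equals the mean of $\bigl|\sum|p_k|\cos\varphi_k\bigr|$ over all phases
$\varphi_k$. Thus $H$ is the support function $H_\Omega$ of \cite{OF}, and
$\Omega=\{\rho\le1\}$. Coordinatewise multiplication by an element of
$\mathbb T$ preserves the scalar product, $H$ and $\rho$. In particular, so
does $e^{At}$.

\begin{lemma}\label{smooth}
For $x\ne0$ the maximum in \eqref{norms} is attained at a single point $p(x)$.
On $\{x\neq0\}$ the map $p$ is continuous and positively homogeneous of degree
zero, and
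\[
  H(p(x))=1,\qquad p(e^{At}x)=e^{At}p(x),\qquad \nabla\rho(x)=p(x).
\]
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be maximizers. Their midpoint is one too, so $H$ equals $1$ at
all three points. Hence $H(p+p')=H(p)+H(p')$. The integrands are continuous, so
this forces
\begin{equation}\label{signs}
  (p,\zeta)\,(p',\zeta)\ge0\qquad\text{for all }\zeta\in\mathbb T .
\end{equation}
After multiplying $x,p,p'$ by one element of $\mathbb T$, we may assume that
$p\in\mathbb R^N$. Write $p'=\alpha+i\beta$ with $\alpha,\beta\in\mathbb R^N$.
Given $s\in[-1,1]^N$, take $\zeta_k=s_k\pm i\sqrt{1-s_k^2}$, with the sign
opposite to that of $\beta_k$. Then \eqref{signs} gives
\[
  (p,s)>0\quad\Longrightarrow\quad
  (\alpha,s)\ge\sum_k|\beta_k|\sqrt{1-s_k^2}.
\]
Taking $s=\lambda p$ with $\lambda\downarrow0$, we get $\beta=0$. Moreover, the
form $(\alpha,\cdot)$ is nonnegative on the half-space $(p,\cdot)>0$, so
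$p'=\alpha$ is a nonnegative multiple of $p$. Since $H(p')=H(p)$, we have
$p'=p$.

Uniqueness gives homogeneity and $p(e^{At}x)=e^{At}p(x)$. If $x^m\to x\neq0$,
every limit point of the bounded sequence $p(x^m)$ is a maximizer for $x$, so
$p$ is continuous. Finally, \eqref{norms} gives
$(p(x),h)\le\rho(x+h)-\rho(x)\le(p(x+h),h)$, whence $\nabla\rho=p$.
\end{proof}

The vector $p(x)$ is the outer normal to $\rho(x)\Omega$ at $x$. The control of
\cite{OF} at high energies is
\begin{equation}\label{basic}
  u\in-\sign\,(B,p(x)),\qquad\text{where }\sign0=[-1,1].
\end{equation}
A \emph{basic motion} is any absolutely continuous solution of \eqref{system},
\eqref{basic} in $\{x\ne0\}$. Since $p$ is continuous, Filippov's theorem
applies to this inclusion.

\subsection{Asymptotic optimality of the basic control}

For an admissible trajectory put $y(t)=e^{-At}x(t)$. Then
\begin{equation}\label{frame}
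  \rho(y)=\rho(x),\qquad \dot y=u\,b(t),\qquad |b(t)|=\sqrt N .
\end{equation}
By Lemma~\ref{smooth}, $(B,p(x))=(p(y),b)$ for $x\neq0$. So along a basic
motion, almost everywhere,
\begin{equation}\label{descent}
  \frac{d}{dt}\rho(x(t))=-\bigl|\bigl(p(y(t)),b(t)\bigr)\bigr|\le0 .
\end{equation}

\begin{theorem}\label{speed}
Let the frequencies be non-resonant. For each $\eps\in(0,1)$ there are $L,r>0$
such that, for all $t\geq 0$,
\begin{itemize}
\item[A)] $\rho(x(0))-\rho(x(t))\le(1+\eps)(t+L)$ for every admissible
trajectory;
\item[B)] $\rho(x(0))-\rho(x(t))\ge(1-\eps)(t-L)$ for every basic motion that
stays in $\{\rho\ge r\}$ during $[0,t]$.
\end{itemize}
\end{theorem}

\begin{proof}
The functions $p\mapsto\frac1L\int_0^L|(p,b(s))|\,ds$ tend to $H$ pointwise by
the Kronecker--Weyl theorem. They are all $\sqrt N$-Lipschitz, so the
convergence is uniform on compact sets. Fix $L$ such that
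\begin{equation}\label{average}
  \Bigl|\frac1L\int_0^L|(p,b(s))|\,ds-1\Bigr|\le\frac\eps2
  \qquad\text{whenever }H(p)=1 .
\end{equation}

A) Let $t\le L$, $y(0)\ne0$ and $p_0=p(y(0))$. By \eqref{norms},
\eqref{frame} and \eqref{average},
\[
  \rho(y(0))-\rho(y(t))\le(p_0,y(0)-y(t))
  \le\int_0^L|(p_0,b(s))|\,ds\le(1+\eps)L .
\]
If $y(0)=0$, the resulting bound is trivial. The system is autonomous, so the
bound holds on every interval of length at most $L$. An arbitrary $[0,t]$
splits into at most $t/L+1$ such intervals.

B) The map $p$ is homogeneous of degree zero and uniformly continuous near the
unit sphere. Hence there is $r$ such that
\[
  |p(y+h)-p(y)|\le\frac{\eps}{2\sqrt N}
  \qquad\text{if }\rho(y)\ge r\text{ and }|h|\le L\sqrt N .
\]
Let a basic motion on $[0,L]$ start in $\{\rho\ge r\}$. By \eqref{frame},
$|y(s)-y(0)|\le L\sqrt N$. So replacing $p(y(s))$ by $p_0=p(y(0))$ in
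\eqref{descent} causes an error of at most $\eps/2$, and
\begin{equation}\label{drop}
  \rho(x(0))-\rho(x(L))\ge\int_0^L|(p_0,b(s))|\,ds-\frac{\eps L}2
  \ge(1-\eps)L .
\end{equation}
Apply this to $\lfloor t/L\rfloor\ge t/L-1$ successive intervals of length
$L$. On the rest of $[0,t]$ the norm $\rho$ does not increase.
\end{proof}

\subsection{Efficiency in the near zone}\label{efficiency}

For $0<R\le M$, let $S(R,M)$ be the supremum of the durations of basic motions
contained in the shell $\{R\le\rho\le M\}$. Call the radius $R$
\emph{efficient} if $S(R,M)<\infty$ for all $M\ge R$.

The switching radius $C(A,B)$ of \cite[Theorem~2]{OF} is a large constant
beyond which the duration of a motion, if it is an integer, is at most a fixed
multiple of the decrease of $\rho$. Every such constant is efficient. By
allowing all efficient radii, we therefore cover every choice of $C(A,B)$.

At the second stage one uses the reduced control
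\begin{equation}\label{reduced}
  u\in-U\sign\,(B,p(x)),\qquad 0<U\le1 .
\end{equation}

\begin{lemma}\label{near}
For non-resonant frequencies, every sufficiently large radius is efficient.
A motion under \eqref{reduced} within the shell $\{UR\le\rho\le R\}$ lasts at
most $S(R,R/U)$.
\end{lemma}

\begin{proof}
Take $L,r$ from Theorem~\ref{speed} with $\eps=1/2$. For $R\ge r$, part B)
gives $S(R,M)\le2M+L$. For the second assertion, note that $p(x/U)=p(x)$.
Hence $x(t)$ is a motion under \eqref{reduced} exactly when $x(t)/U$ is a basic
motion.
\end{proof}

\begin{remark}
The observability estimate can also be avoided for distinct resonant
frequencies. For $p\ne0$ the trigonometric sum $(p,b(s))$ does not vanish
identically on $[0,1]$, so $m=\min_{H(p)=1}\int_0^1|(p,b(s))|\,ds>0$. The first
inequality in \eqref{drop} does not use non-resonance. With $L=1$ and $\eps=m$
it shows that, outside a fixed ball, $\rho$ falls by at least $m/2$ in each
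unit of time. This is \cite[Theorem~2]{OF}.
\end{remark}

\section{The feedback near the terminal point}

Put $n=2N$. Following \cite{OF}, write $u=Cx+v$, where
\[
  Cx=\sum_kc_kq_k,\qquad
  c_k=(-1)^{N+1}\omega_k^{2N}\prod_{j\ne k}(\omega_j^2-\omega_k^2)^{-1}.
\]
Then $\dot x=Fx+Bv$ with the real linear operator $F=A+BC$. Its characteristic
polynomial is
\[
  \prod_k(\lambda^2+\omega_k^2)-\sum_kc_k\prod_{j\ne k}(\lambda^2+\omega_j^2).
\]
This polynomial is monic and agrees with $\lambda^n$ at the $n$ distinct points
$\pm i\omega_k$. So it equals $\lambda^n$, and $F$ is nilpotent.

The vectors $B,AB,\dots,A^{n-1}B$ are independent over $\mathbb R$, because a
real polynomial $P$ with $P(A)B=0$ vanishes at all $\pm i\omega_k$. Also,
$F^jB-A^jB$ is a combination of $B,\dots,A^{j-1}B$. Hence the vectors
$(-F)^jB/j!$, $0\le j<n$, form a basis; it is the canonical basis of \cite{OF}.
\emph{In the rest of this section, coordinates, transposes and scalar products
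refer to this basis.} Thus $g(s)=e^{-Fs}B=(1,s,\dots,s^{n-1})^*$. For
$\theta>0$ define
\[
  W(\theta)=\int_0^\theta(\theta-s)\,g(s)g(s)^*\,ds
  =\Bigl(\frac{\theta^{j+k}}{(j+k)(j+k-1)}\Bigr)_{j,k=1}^n .
\]
Both $W$ and $W'=\int_0^\theta gg^*\,ds$ are positive definite. Since
$(gg^*)'=-Fgg^*-gg^*F^*$, integration by parts gives
\begin{equation}\label{lyap}
  FW+WF^*=\theta BB^*-W'.
\end{equation}

For $x\ne0$, the function $\theta\mapsto(W^{-1}x,x)$ has the negative
derivative $-(W'w,w)$, where $w=W^{-1}x$. It decreases from $\infty$ to $0$,
because $W^{-1}=\delta Q\delta$ with $Q=W(1)^{-1}$ and
$\delta=\diag(\theta^{-1},\dots,\theta^{-n})$. By the implicit function
theorem, the relations
\begin{equation}\label{terminal}
  (W(\theta)^{-1}x,x)=\frac1{n(n+1)},\qquad
  v=-\frac\theta2\,(B,W(\theta)^{-1}x)
\end{equation}
define smooth functions $\theta(x)$ and $v(x)$ on $\{x\ne0\}$. Put
$\theta(0)=v(0)=0$. The sets $G_\Theta=\{\theta(x)\le\Theta\}$, $\Theta>0$, are
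solid ellipsoids centred at $0$, and they shrink to $0$ as $\Theta\to0$.

In terms of $Q$, relations \eqref{terminal} read
$(Q\delta x,\delta x)=1/(n(n+1))$ and $v=-\frac12B^*Q\delta x$. So $v$ is
exactly the terminal control of \cite{OF}.

\begin{theorem}\label{local}
The control $v$ satisfies $|v|\le1/2$. Along $\dot x=Fx+Bv(x)$, $x\neq0$, we
have $\dot\theta=-1$, and the point $x$ reaches $0$ in time $\theta(x)$.
\end{theorem}

\begin{proof}
Multiply \eqref{lyap} by $W^{-1}$ and take the trace. Since $\tr F=0$ and
$\det W=\theta^{n(n+1)}\det W(1)$, we get
\[
  \theta\,(W^{-1}B,B)=\tr(W^{-1}W')=(\log\det W)'=\frac{n(n+1)}\theta .
\]
By the Cauchy--Schwarz inequality,
$4v^2\le\theta^2(W^{-1}B,B)(W^{-1}x,x)=1$.

Next, $x=Ww$ and $2v=-\theta(B,w)$, so \eqref{lyap} gives
\[
  2(w,\dot x)=\bigl((FW+WF^*)w,w\bigr)-\theta(B,w)^2=-(W'w,w).
\]
Differentiating the first relation in \eqref{terminal} along the motion gives
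$2(w,\dot x)=(W'w,w)\,\dot\theta$. Hence $\dot\theta=-1$. Up to any time less
than $\theta(x(0))$, the solution stays in a compact subset of $\{x\ne0\}$, so
it exists on $[0,\theta(x(0)))$. It tends to $0$ at the end of this interval,
because the ellipsoids $G_\Theta$ shrink to $0$.
\end{proof}

\section{Matching of the controls}\label{match}

Fix an efficient radius $R$, which exists by Lemma~\ref{near}. The two matching
conditions of \cite{OF} on $\Theta>0$ and $U\in(0,1]$ are
\begin{equation}\label{matching}
  \{\rho\le UR\}\subset G_\Theta\subset\{|Cx|\le1/2\}.
\end{equation}
The second inclusion holds for small $\Theta$. Once $\Theta$ is fixed, the
first holds for small $U$.\footnote{In \cite{OF} the domain $G_\Theta$ is
defined as $\{\theta\le\Theta\}$, as here, and is then written as an ellipsoid
with right-hand side $1$ instead of $1/(n(n+1))$. We follow the definition. The
upper bound for $T$ below is obtained in the same way if the switch is made on
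the larger ellipsoid, since $\theta$ is bounded on it.}

The \emph{three-stage control} acts as follows; a stage may be empty.
\begin{enumerate}
\item Apply \eqref{basic} until the first moment when $\rho(x)\le R$ or
$x\in G_\Theta$.
\item Apply \eqref{reduced} until the first moment when $x\in G_\Theta$.
\item Apply $u=Cx+v(x)$ until $x=0$.
\end{enumerate}
The norm $\rho$ does not increase during the first two stages, and $G_\Theta$
is invariant during the third. So the law in force depends only on the current
state. During the first two stages the state remains in the compact set
$\{UR\le\rho\le\rho(x(0))\}$. Hence, by Filippov's theorem, motions exist and
can be continued as long as no switch occurs. At the third stage
$|u|\le|Cx|+|v|\le1$, so all motions are admissible.

\section{The final asymptotic result}

\begin{theorem}\label{final}
Let the frequencies be non-resonant, let $R$ be an efficient radius (for
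instance, any sufficiently large one), and let $\Theta,U$ satisfy
\eqref{matching}. Then every motion from $x$ under the three-stage control
reaches $0$ in a finite time $T(x)$. As $\rho(x)\to\infty$,
\[
  \rho(x)/T(x)=1+o(1),\qquad \tau(x)/T(x)=1+o(1),
\]
uniformly in the direction of $x$ and in the choice of the motion.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$ and take $L,r$ from Theorem~\ref{speed}, enlarging $r$ so
that $r\ge R$. By part B), the first stage spends at most
$\rho(x)/(1-\eps)+L$ in $\{\rho\ge r\}$. Its remainder lasts at most $S(R,r)$.
The second stage runs in the shell $\{UR\le\rho\le R\}$, so by
Lemma~\ref{near} it lasts at most $S(R,R/U)$. The third lasts at most $\Theta$
by Theorem~\ref{local}. On the other hand, part A) applies to every admissible
trajectory from $x$ to $0$. Therefore
\[
  \frac{\rho(x)}{1+\eps}-L\;\le\;\tau(x)\;\le\;T(x)\;\le\;
  \frac{\rho(x)}{1-\eps}+L+S(R,r)+S(R,R/U)+\Theta .
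\]
The additive constants are finite and depend neither on $x$ nor on the motion.
Divide by $\rho(x)$, let $\rho(x)\to\infty$, and then let $\eps\to0$.
\end{proof}

\end{document}
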